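# Blind Soft Control of a Planar Group of Autonomous Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much must a shill know about the group that it controls? We study the noiseless planar Vicsek model with initial headings in a half circle, and show that the shill needs no observations at all. If the agents' speed is known, one flight plan fixed in advance synchronizes every such group to the objective heading, whatever its size, position and interaction radius. The shill need only be slightly faster than the agents. Suppose next that the speed is only known to lie in a σ-compact set $S$ below the shill's speed limit. Then such a plan exists if and only if $S$ carries no probability measure with a Dini-continuous distribution function. When this criterion fails, neither unlimited speed nor a finite range of vision helps. In three dimensions no such plan exists, even for a known speed.

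**Keywords:** Soft Control, Shill Agent, Vicsek Model, Open-loop Control, Search Theory

## 1. Introduction

A *shill* is a controlled agent that the other members of a group take for one of their own. Han, Li and Guo [1] introduced it as a means of *soft control*, which steers a group while leaving its local rule intact. For the model of Vicsek *et al.* [2], they proved that one shill can turn any group with headings in $[0,\pi)$ to the heading $\pi$. A shill acts only on its neighbors, so every such result needs a source of contact with the group. This leads to three questions.

(I) ***If contact is given, does the group follow?*** The leader-following theorem of Jadbabaie, Lin and Morse [3] and the results of Cohen and Agmon [4] answer this under connectivity assumptions.

(II) ***If the group is observed, can the shill make contact?*** The shill of [1] observes every agent at every step and jumps to the worst one. Han and Wang [5] replaced the jumps by flight at bounded speed in a Vicsek-like model. Their shill also relies on online feedback.

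(III) ***If nothing is observed, is control still possible?*** The case of local vision is raised in [1]. We go further and ask for a *blind* shill, which flies one and the same plan against all groups. We know of no earlier treatment of this question.

Our answers concern noiseless groups with initial headings in $[0,\pi)$. For these, the only information that matters in the plane is the agents' speed, and Theorem 4 determines exactly how well it must be known. The criterion is the same for blind shills and for shills with local vision. If the headings lie in $(0,\pi)$ and the shill knows the speed and a lower bound on the radius, it can even show its true heading and fly at almost the agents' speed (Theorem 1).

Blind soft control is related to *search theory*. In the classical trawler problem [6], a spiral intercepts a boat that leaves a known point in a straight line at a known speed, and our sweeps come from that idea. Pelc [7] reaches an arbitrarily moving target of bounded speed, with a searcher that senses continuously and whose speed grows exponentially. Our shill has bounded speed. Its targets keep deflecting one another, and each meeting changes their course again.

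Our analysis of these deflections uses Chazelle's *$s$-energy* theorem [8]. It also uses his device of following a "virtual bird" backwards in time [9], in a form close to the line-of-sight lemma of Chazelle and Karntikoon [10, Lemma 3.1]. That lemma concerns linear velocity averaging with a hysteresis rule, so we prove the version we need.

Section 2 sets up the model. Section 3 treats a known speed and Section 4 an uncertain one. Section 5 gives two limits of blind control, and Section 6 concludes.

## 2. Blind Soft Control of the Modified Boid Model

Write $e(\theta)=(\cos\theta,\sin\theta)$. A *group* consists of $n\ge1$ agents with a common speed $v>0$, a radius $r>0$, positions $x_i(t)\in\mathbb R^2$ and headings $\theta_i(t)$. The shill has index $0$, and "agent" will always mean an ordinary agent. Let
$$N_i(t)=\{j\in\{0,\dots,n\}:|x_j(t)-x_i(t)|\le r\}.$$
As in [1], for $1\le i\le n$ and $t=0,1,\dots$,
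$$\theta_i(t+1)=\arg\sum_{j\in N_i(t)}e(\theta_j(t)),\tag{1}$$
$$x_i(t+1)=x_i(t)+v\,e(\theta_i(t+1)).\tag{2}$$
The shill *meets* agent $i$ at time $t$ if $0\in N_i(t)$.

A *plan* is a sequence $(x_0(t),\theta_0(t))_{t\ge0}$ fixed in advance. It *synchronizes* a group if $\theta_i(t)\to\pi$ for every agent. As in [1], the heading shown by the shill may differ from its direction of flight. We call the plan *honest* if $x_0(t+1)-x_0(t)$ is always a positive multiple of $e(\theta_0(t+1))$.

A shill is *short-sighted* if it follows a deterministic law that uses only observations of agents within some finite distance $r'$ of itself. Until it first sees an agent, such a shill follows one fixed plan.

If the initial headings and all the shill's headings lie in $[0,\pi)$, the sum in (1) never vanishes. The new heading then lies between the least heading $a$ and the greatest heading $b$ in $N_i(t)$. If $b-a\le L$, where $0<L<\pi$, we have more precisely
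$$a+\rho(b-a)\le\theta_i(t+1)\le b-\rho(b-a),\qquad \rho=\frac{\sin L}{(n+1)L}.\tag{3}$$
Indeed,
$$\sin(\theta_i(t+1)-a)=\frac{\sum_{j\in N_i(t)}\sin(\theta_j(t)-a)}{\big|\sum_{j\in N_i(t)}e(\theta_j(t))\big|}\ge\frac{\sin(b-a)}{n+1}\ge\rho(b-a),$$
and the other inequality is symmetric.

## 3. A Case Study: The Speed Is Known

A shill that is no faster than the agents never meets an agent that starts out of range and flies straight away. The problem in this section is whether an arbitrarily small advantage in speed suffices for a blind and honest shill.

Fix $v>0$, $r_0>0$ and $0<\eta\le v/2$. Choose $\kappa\in(0,1/2)$ so small that
$$\frac{v+\eta/2}{\cos\kappa\pi}\le v+\eta,\qquad \kappa\le\frac{r_0}{8\pi v}.$$
Write $x_0(t)=(vt+c(t))\,e(\psi(t))$, and call $c(t)$ the *lead* of the shill. Start with $c(0)=v$ and $\psi(0)=\theta_0(0)=\pi/2$.

At each step the shill chooses a new lead with $|c(t+1)-c(t)|\le\eta/2$, and one of the two headings
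$$\theta_0(t+1)=\begin{cases}(1-\kappa)\psi(t)+\kappa\pi&\text{(a left step)},\\ (1-\kappa)\psi(t)&\text{(a right step)}.\end{cases}\tag{4}$$
It flies with that heading until its distance from the origin is $v(t+1)+c(t+1)$.

The angle $\psi(t+1)$ lies between $\psi(t)$ and $\theta_0(t+1)$, so $\psi$ and $\theta_0$ remain in $(0,\pi)$. Put $\gamma=|\theta_0(t+1)-\psi(t)|<\kappa\pi$. Along the step, the distance from the origin grows at a rate between $\cos\gamma$ and $1$ per unit length. Hence the step length $\ell$ lies in $[v-\eta,v+\eta]$. Moreover,
$$\tan|\psi(t+1)-\psi(t)|=\frac{\ell\sin\gamma}{|x_0(t)|+\ell\cos\gamma}.$$
Since $v/2\le\ell\le2v$ and $v(t+1)/2\le|x_0(t)|\le2v(t+1)$, we obtain
$$\frac{\sin\gamma}{4(t+2)}\le\tan|\psi(t+1)-\psi(t)|\le\frac{r_0}{2v(t+1)}.\tag{5}$$

Let $c_1,c_2,\dots$ enumerate the rationals. The plan consists of stages $p=1,2,\dots$, each with four parts.

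- **(a)** Use left steps to bring the lead to $p$.
- **(b)** Keep the lead $p$ and take right steps, until $\psi<1/p$ and $t$ is so large that part (c) will change $\psi$ by less than $1/p$.
- **(c)** Use $\lceil2|p-c_p|/\eta\rceil$ left steps to bring the lead to $c_p$.
- **(d)** Keep the lead $c_p$ and take left steps until $\psi>\pi-1/p$.

By (5) and the divergence of the harmonic series, every part ends.

Part (d) sweeps the expanding half circle on which an agent with lead $c_p$ would be, and pushes anyone found there towards $\pi$. The return flight (b) would push the wrong way, so it takes place ahead of the whole group.

***Theorem 1.*** *This plan depends only on $v$, $r_0$ and $\eta$. It is honest, and its step lengths lie in $[v-\eta,v+\eta]$. It synchronizes every group with speed $v$, radius $r\ge r_0$ and initial headings in $(0,\pi)$, for every $n$ and all initial positions.*

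***Proof.*** Only the last statement remains to be proved. Put
$$m=\liminf_{t\to\infty}\ \min_{1\le i\le n}\theta_i(t).\tag{6}$$
We have $|x_i(t)|\le|x_i(0)|+vt$. Once $p>r+\max_{i\ge1}|x_i(0)|$, the shill therefore meets nobody at the end of a right step. So at every late meeting,
$$\theta_0(t)=(1-\kappa)\psi(t-1)+\kappa\pi\ge\kappa\pi.\tag{7}$$
Thus the positive quantity $\min\{\kappa\pi,\theta_1(t),\dots,\theta_n(t)\}$ is eventually nondecreasing, and $m>0$.

Suppose that $m<\pi$, and let $0<\varepsilon<m/2$. All late headings of agents lie in $[m-\varepsilon,\pi]$. Each agent therefore stays within a bounded distance of the convex cone spanned by these directions. As $|x_0(t)|\to\infty$, every sufficiently late meeting has $\psi(t)\ge m-2\varepsilon$. Taking $\varepsilon$ small and using (5) and (7), we get
$$\theta_0(t)\ge m+\kappa(\pi-m)/2$$
at all late meetings.

By Lemma 2 below, some agent is met only finitely often and has a radial path with direction $m$ and some lead $c_*$. There are infinitely many $p$ with $|c_p-c_*|\le r/4$. In part (d) of such a stage, $\psi$ runs from below $2/p$ to above $\pi-1/p$. Since $0<m<\pi$, inequality (5) and Lemma 3 below show that the agent is met in every sufficiently late stage of this kind. This contradiction gives $m=\pi$. ∎

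It remains to describe the agents that escape the shill. Call a path $x(t)$ *radial*, with *direction* $m$ and *lead* $c_*$, if for large $t$ we can write $x(t)=|x(t)|\,e(\varphi(t))$ with
$$|x(t)|-vt\to c_*,\qquad \varphi(t)=m+O(t^{-3/4}),\qquad \varphi(t+1)-\varphi(t)=O(t^{-7/4}).\tag{8}$$
The implied constants may depend on the whole trajectory of the group.

***Lemma 2.*** *Consider any plan and group for which the shill's headings and the initial headings lie in $[0,\pi)$. Suppose that the number $m$ in (6) is less than $\pi$. Suppose also that, for some $\delta>0$, we have $\theta_0(t)\ge m+\delta$ at every sufficiently late meeting. Then some agent is met only finitely often and has a radial path with direction $m$.*

***Proof.*** *Step 1: the worst agents become isolated.* This is a standard kind of argument for bidirectional averaging; compare [11]. Order the agents' headings as $\theta_{(1)}(t)\le\dots\le\theta_{(n)}(t)$. The quantity $\min\{\theta_{(1)}(t),m+\delta\}$ is eventually nondecreasing. Hence $\theta_{(1)}(t)$ is eventually nondecreasing, with limit $m$.

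Suppose first that $m=0$. The set of agents with heading $0$ is then nonempty for all large $t$. An agent belongs to it at time $t+1$ only if all its neighbors, itself included, had heading $0$ at time $t$. So this set decreases to a nonempty set. Its members eventually fly straight and are no longer met, which proves the lemma in this case.

Now let $m>0$. Eventually all headings entering (1) lie in $[m/2,\pi]$, so (3) holds with a fixed $\rho$. Let $k$ be the largest index with $\theta_{(k)}(t)\to m$. Choose $\beta\in(0,\delta]$ such that $\theta_{(k+1)}(t)\ge m+\beta$ infinitely often. If $k=n$, all conditions on $\theta_{(k+1)}$ are omitted. Put $\varepsilon=\rho\beta/2$, and choose a late time $T$ with $\theta_{(k+1)}(T)\ge m+\beta$ and
$$m-\varepsilon\le\theta_{(1)}(t)\le\theta_{(k)}(t)\le m+\varepsilon\qquad\text{for all }t\ge T.\tag{9}$$
Let $A$ consist of the $k$ agents with the least headings at time $T$.

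From time $T$ on, an agent with a neighbor of heading at least $m+\beta$ gets a new heading of at least
$$(1-\rho)(m-\varepsilon)+\rho(m+\beta)>m+\varepsilon.$$
Suppose that at some time $t\ge T$ all agents outside $A$ have headings at least $m+\beta$. Each is its own neighbor, so their new headings exceed $m+\varepsilon$. If a member of $A$ had one of them or the shill as a neighbor, its new heading would also exceed $m+\varepsilon$, contrary to (9). So there is no such link. By symmetry of the neighbor relation, the agents outside $A$ see only headings at least $m+\beta$, and the supposition holds again at time $t+1$.

By induction, members of $A$ have neighbors only in $A$ from time $T$ on. They keep the $k$ least headings, which tend to $m$.

*Step 2: position determines heading up to a small error.* Rotate the coordinates so that the headings in $A$ tend to $0$. Increase $T$ so that they stay in $[-\pi/4,\pi/4]$. Write $x_i=(X_i,Y_i)$.

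We use the following theorem of Chazelle [8, Theorem 1.1]. Let $G_t$ be any sequence of undirected graphs with self-loops on a fixed finite set. Let real numbers $\theta_i(t)$ satisfy the inequalities (3) with a fixed $\rho>0$, where neighbors are taken in $G_t$. Then
$$\sum_t\sum_{(i,j)\in G_t}|\theta_i(t)-\theta_j(t)|^s<\infty\qquad\text{for every }s>0.$$
An agent turns by no more than its largest difference from a neighbor. Therefore
$$E:=\sum_{\tau\ge T}\sum_{i\in A}|\theta_i(\tau+1)-\theta_i(\tau)|^{1/4}<\infty.$$

Fix $i\in A$ and $t>T$. Following [9, 10], we define agents $l_t=i,\ l_{t-1},\dots,l_T$ backwards in time. Given $l=l_{\tau+1}$, put $d_\tau=|\theta_l(\tau+1)-\theta_l(\tau)|$.

- If $d_\tau\le1/t$, set $l_\tau=l$.
- Otherwise let $l_\tau$ be a member of $N_l(\tau)$ with the least heading. Then $\theta_{l_\tau}(\tau)\le\theta_l(\tau+1)$.

The numbers $d_\tau$ of the first case have sum at most $Et^{-3/4}$, and the second case occurs at most $Et^{1/4}$ times. Hence $\theta_{l_\tau}(\tau)\le\theta_i(t)+Et^{-3/4}$ for $T\le\tau\le t$. The sine is increasing and 1-Lipschitz on $[-\pi/4,\pi/4]$, so
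$$\sin\theta_{l_\tau}(\tau)\le\sin\theta_i(t)+Et^{-3/4}.$$

By (2), the difference $Y_{l_{\tau+1}}(\tau+1)-Y_{l_\tau}(\tau)$ equals $v\sin\theta_{l_{\tau+1}}(\tau+1)$ in the first case. It exceeds this by at most $r$ in the second case. Summing over $\tau$ gives
$$Y_i(t)\le\max_{j\in A}Y_j(T)+v(t-T)\sin\theta_i(t)+(v+r)Et^{1/4}.$$
The same argument with greatest headings gives the matching lower bound. Thus
$$Y_i(t)=vt\sin\theta_i(t)+O(t^{1/4}).\tag{10}$$

*Step 3: the path is radial.* We drop the index $i$. By (2) and (10),
$$\frac{Y(t)}t-\frac{Y(t-1)}{t-1}=\frac{vt\sin\theta(t)-Y(t)}{t(t-1)}=O(t^{-7/4}).$$
Since $\theta(t)\to0$, we have $Y(t)/t\to0$. Summing to infinity gives $Y(t)=O(t^{1/4})$, and then (10) gives $\theta(t)=O(t^{-3/4})$.

Consequently $\sum_t(1-\cos\theta(t))<\infty$, so $X(t)-vt$ converges. Also $0\le|x|-X\le Y^2/(2X)\to0$, and $\varphi=\arctan(Y/X)=O(t^{-3/4})$. Finally,
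$$\frac{Y(t+1)}{X(t+1)}-\frac{Y(t)}{X(t)}=\frac{v\sin\theta(t+1)}{X(t+1)}-\frac{vY(t)\cos\theta(t+1)}{X(t)X(t+1)}=O(t^{-7/4}).$$
Rotating back gives (8). ∎

***Lemma 3.*** *Let an agent's path satisfy (8). Suppose that $x_0(t)=R(t)\,e(\psi(t))$ for $t_1\le t\le t_2$, with $\psi(t_1)<\varphi(t_1)$ and $\psi(t_2)\ge\varphi(t_2)$. Suppose also that*
$$|R(t)-vt-c_*|\le\frac r4,\qquad|\psi(t+1)-\psi(t)|\le\frac r{2vt}\qquad(t_1\le t<t_2).$$
*If $t_1$ exceeds a bound depending only on the path and on $r$, the shill meets the agent in $[t_1,t_2]$.*

***Proof.*** Let $t$ be the last time in $[t_1,t_2)$ with $\psi(t)<\varphi(t)$. Then $\psi(t+1)\ge\varphi(t+1)$, so
$$0<\varphi(t)-\psi(t)\le\frac r{2vt}+O(t^{-7/4}).$$
Therefore
$$|x_0(t)-x(t)|\le\big|R(t)-|x(t)|\big|+|x(t)|\,|\varphi(t)-\psi(t)|\le\frac r4+\frac r2+o(1)<r.\qquad∎$$

## 4. A Second Case Study: The Speed Is Uncertain

Suppose now that we know only that $v$ belongs to a set $S$, and that we know nothing about $r$. For which $S$ does one plan suffice? In this section the plan need not be honest.

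For a Borel probability measure $\mu$ on $\mathbb R$, let $\omega_\mu(h)=\sup_a\mu((a,a+h))$. Call $\mu$ a *Dini measure* if
$$\int_0^1\frac{\omega_\mu(h)}h\,dh<\infty.$$
Call $S$ *thin* if no Dini measure has $\mu(S)=1$. The integral arises because at time $t$ the shill tests a range of speeds and a range of directions that both have width of order $1/t$.

***Theorem 4.*** *Let $0<V<\infty$, and let $S\subset(0,V)$ be a nonempty countable union of compact sets.*

*(i) If $S$ is thin, there is one plan with steps of length at most $V$ that synchronizes every group with speed in $S$ and initial headings in $[0,\pi)$. It works for all $n$, all $r>0$ and all initial positions.*

*(ii) If $S$ is not thin, then for every $r>0$ and every plan, even one with unbounded jumps, some one-agent group with speed in $S$ and heading in $(0,\pi)$ is never met. The same holds for every short-sighted shill.*

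***Proof.*** *(i) Constraints on the motion.* Write $S=\bigcup_pS_p$ with $S_p$ nonempty, compact and increasing. Each $S_p$ is thin. Put
$$V_p=\max S_p,\qquad \eta_p=\min\Big\{\frac1p,\frac{V-V_p}{V+3}\Big\},\qquad Q_p=[0,V_p]\times[-1,8],\qquad T_j=2^{2^j}.$$
The plan has the form
$$x_0(t)=(t\,w(t)+c(t))\,e(\psi(t)),\qquad\theta_0(t)=\pi-\frac1{t+1},$$
where $w(t)$ is the speed currently being tested. We set $w=c=\psi=0$ at times $0$ and $1$, and then run stages $p=1,2,\dots$

During stage $p$, the point $(w,\psi)$ stays in $Q_p$ and moves by at most $\eta_p/t$ between times $t$ and $t+1$. The lead $c$ changes by at most $\eta_p$ per step, so $|c(t)|\le t$. Writing $\Delta$ for the increment from $t$ to $t+1$, we get
$$|\Delta x_0|\le w(t+1)+t|\Delta w|+|\Delta c|+(V+1)t|\Delta\psi|\le V_p+(V+3)\eta_p\le V.$$

*Stage $p$.* First bring $c$ to the rational $c_p$ of Section 3. Then hold $w,c,\psi$ fixed until time $T_{J-1}$, where $J\ge4$ is a large integer. Apply Lemma 5 below with $K=S_p$ and $\varepsilon=\eta_p/8$. It gives families of segments $F_J,\dots,F_{J'}$. We use the time interval $[T_{j-1},T_j]$ to traverse $F_j$, and end the stage at $T_{J'}$.

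Any $N$ points of $Q_p$ can be visited from any starting point by a path in $Q_p$ of length at most $C(\sqrt N+1)$, where $C$ depends only on $V$. This is the familiar strip method: cut $Q_p$ into $\lceil\sqrt N\rceil$ equal strips and run along them in turn, with a detour to each point.

Extend each segment of $F_j$ by $2^{-j}$ at both ends. Visit the lower endpoints by the strip method, and at each one go along the extended segment and back. By the bounds in Lemma 5, this tour has length at most
$$\tfrac14\eta_p2^j+4\cdot2^{j/2}+C(2^{3j/4}+1).$$
We choose $J$ so large that this is at most $\eta_p2^j/3$ for all $j\ge J$. Move $(w,\psi)$ along the tour by arclength $\eta_p/t$ per step, and rest at its end. There is enough time, because
$$\sum_{T_{j-1}\le t<T_j}\frac{\eta_p}t\ge\eta_p2^{j-1}\ln2>\frac{\eta_p2^j}3.$$

These steps are no longer than $1/T_{j-1}\le2^{-j-1}$. So for each segment $\{w\}\times[\alpha_1,\alpha_2]$ of $F_j$ there are times $t_1<t_2$ in $[T_{j-1},T_j]$ such that
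$$w(t)=w\ \text{ on }[t_1,t_2],\qquad\psi(t_1)\le\alpha_1-2^{-j-1},\qquad\psi(t_2)\ge\alpha_2+2^{-j-1}.\tag{11}$$

*Synchronization.* Take a group as in (i), and suppose that $m<\pi$ in (6). Since $\theta_0(t)\to\pi$, Lemma 2 gives an agent that satisfies (8) and is met only finitely often. For infinitely many $p$ we have
$$v\in S_p,\qquad|c_p-c_*|\le r/8,\qquad\eta_p\le r/(2v).$$
For each such $p$, take the segment that Lemma 5 assigns to $(v,m)$. Its index $j$ tends to infinity with $p$. For large $p$, throughout the interval in (11),
$$|tw+c_p-vt-c_*|\le\frac1{T_j}+\frac r8\le\frac r4,\qquad|\varphi(t)-m|=O(T_{j-1}^{-3/4})<2^{-j-1}.$$
By (11) and Lemma 3, the agent is met in each of these stages. This contradiction proves (i).

*(ii)* Let $\theta$ be uniform on $(0,\pi)$. For every point $y$ and all $\ell,d>0$,
$$\Pr\big(|\ell e(\theta)-y|\le d\big)\le d/\ell.\tag{12}$$
Indeed, two angles in this event satisfy $|e(\theta)-e(\theta')|\le2d/\ell$, and hence $|\theta-\theta'|\le\pi d/\ell$.

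Let $\mu$ be a Dini measure on $S$. By restricting and normalizing it, we may assume that it is carried by $[v_0,V)$ for some $v_0>0$. Choose $v$ according to $\mu$, independently of $\theta$, and consider the free flight $z+vt\,e(\theta)$.

If this point is within $r$ of $x_0(t)$, where $t\ge1$, then $v$ lies in a fixed closed interval of length $2r/t$. By (12), the event has probability at most
$$\frac r{v_0t}\,\omega_\mu\Big(\frac{3r}t\Big).$$
This bound does not depend on $z$, and it is summable because $\mu$ is Dini.

Choose $T$ so that the sum over $t\ge T$ is less than $1$. Then choose $z$ with $|z-x_0(t)|>r+Vt$ for all $t<T$. With positive probability the free flight never comes within $r$ of the shill. It is then the true flight of a lone agent, whose heading never changes.

For a short-sighted shill, apply this argument with radius $\max\{r,r'\}$ to the plan that it follows while it sees nobody. ∎

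We still have to turn thinness into a short list of sweeps.

***Lemma 5.*** *Let $K$ be nonempty, compact and thin, and let $\varepsilon>0$ and $J\ge4$. There are $J'\ge J$ and families $F_J,\dots,F_{J'}$ of segments $\{w\}\times[\alpha_1,\alpha_2]\subset K\times[0,2\pi]$ with the following properties.*

1. *$F_j$ has at most $\varepsilon2^{3j/2}$ segments, of total length at most $\varepsilon2^j$.*
2. *For every $(v,m)\in K\times[0,2\pi]$, some $F_j$ contains a segment with $|w-v|\le T_j^{-2}$ and $\alpha_1\le m\le\alpha_2$.*

***Proof.*** Put $h_j=T_j^{-2}$. Let $\mathcal D_j$ be the finite set of intervals $[lh_j,(l+1)h_j)$, $l\in\mathbb Z$, that meet $K$. These families are nested. We claim that for some $J'$, every probability measure $\mu$ on $K$ satisfies
$$\sum_{j=J}^{J'}\varepsilon2^j\max_{I\in\mathcal D_j}\mu(I)\ge8.\tag{13}$$

Otherwise take a counterexample $\mu_{J'}$ for each $J'$, and pass to a subsequence converging weakly to a probability measure $\mu$ on $K$. An open interval $U$ of length $h_j$ meets at most two members of $\mathcal D_j$, and $\mu(U)\le\liminf\mu_{J'}(U)$. Fatou's lemma therefore gives
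$$\sum_{j\ge J}2^j\omega_\mu(h_j)\le16/\varepsilon.$$
But $\int_{h_{j+1}}^{h_j}\omega_\mu(h)\,dh/h\le2^{j+1}(\ln2)\,\omega_\mu(h_j)$. So $\mu$ is Dini, contrary to thinness.

Consider the following zero-sum game. The first player chooses one interval $I_j\in\mathcal D_j$ for each $J\le j\le J'$. The second chooses $v\in K$ and pays $\sum_j\varepsilon2^j\mathbf 1[v\in I_j]$. Only the member of $\mathcal D_{J'}$ containing $v$ matters, so the game is finite.

By (13) and the minimax theorem, the first player has a mixed strategy that earns at least $8$ against every $v$. For $I\in\mathcal D_j$, put $a_I=\varepsilon2^j\Pr(I_j=I)$. Then
$$\sum_{I\in\mathcal D_j}a_I=\varepsilon2^j,\qquad\sum_{I\ni v}a_I\ge8\quad(v\in K),$$
where the second sum runs over all levels from $J$ to $J'$.

Replace $a_I$ by $0$ whenever $I\in\mathcal D_j$ and $a_I<2^{-j/2}$. At most $\varepsilon2^{3j/2}$ nonzero weights remain at level $j$. Since $\sum_{j\ge4}2^{-j/2}<1$, we still have $\sum_{I\ni v}a_I>7>2\pi$.

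Put $b_I=\sum_{I'\supsetneq I}a_{I'}$, and choose $w_I\in I\cap K$. Let $F_j$ consist of the nonempty segments
$$\{w_I\}\times\big([b_I,b_I+a_I]\cap[0,2\pi]\big),\qquad I\in\mathcal D_j,\ a_I>0.$$
Property 1 is clear. For each $v\in K$, the intervals $[b_I,b_I+a_I]$ with $I\ni v$ and $a_I>0$ are laid end to end starting at $0$. They therefore cover $[0,2\pi]$, which gives property 2. ∎

**Examples.** Every countable set is thin, because every probability measure on it has an atom. Thus one plan handles all rational speeds in $(0,V)$.

A σ-compact set of positive Hausdorff dimension is not thin. By Frostman's lemma [12, Theorem 8.8], it carries a probability measure with $\omega_\mu(h)\le Ch^\alpha$ for some $\alpha>0$. In particular, no plan handles a nondegenerate interval of speeds, however short.

The threshold lies among uncountable sets of dimension zero. For $\lambda>1$, take the symmetric Cantor set whose $j$th generation consists of $2^j$ intervals of length $\ell_j=3^{-j}e^{-\lambda^j}$. Every probability measure on it has $\omega_\mu(h)\ge2^{-j}$ for $h>\ell_j$. The natural measure has $\omega_\mu(h)\le2^{1-j}$ for $h\le\ell_j$. The set is therefore thin exactly when $\sum_j2^{-j}\ln(\ell_j/\ell_{j+1})=\infty$, that is, when $\lambda\ge2$. The same holds for any similar copy in $(0,V)$.

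**The linear rule.** Suppose that (1) is replaced by the arithmetic mean of the headings, as in [3]. Then the path of Theorem 4(i), flown with any constant shown heading $\theta^*$, brings every group with speed in $S$ to $\theta^*$ from *arbitrary* initial headings.

Indeed, (3) now holds with $\rho=1/(n+1)$ without restriction. The argument given for $m>0$ in Lemma 2 thus applies to every $m<\theta^*$. Lemma 5 covers all directions modulo $2\pi$, so the proof above gives $m\ge\theta^*$. The mirror image of Lemma 2 gives $\limsup_t\max_i\theta_i(t)\le\theta^*$ in the same way.

## 5. Two Limits of Blind Soft Control

Our plans rely on the divergence of $\sum1/t$. This divergence is slow, and the corresponding series in space converges. In $\mathbb R^3$, headings are unit vectors and (1) is read as their normalized sum.

***Theorem 6.*** *Fix $v,r>0$ and any plan, with no speed limit.*

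*(i) In $\mathbb R^3$, every nonempty open set of directions contains the heading of a lone agent that is never met. The same holds for every short-sighted shill.*

*(ii) In the plane, let $D\ge2r$. Some lone agent starting within distance $D$ of the origin, with heading in $(0,\pi)$, is not met at any time*
$$t<\exp\Big(\frac{Dv}{2r^2}-1\Big).$$

***Proof.*** (i) The unit vectors $u$ with $|z+vtu-x_0(t)|\le r$ form a set of diameter at most $2r/(vt)$. Its area is $O(t^{-2})$, uniformly in $z$. Choose $T$ so that the total area for $t\ge T$ is less than that of the given open set. Then choose $z$ too far away for a meeting before $T$. Short-sighted shills are treated as in Theorem 4(ii).

(ii) Choose $z$ uniformly in the disc of radius $D$ and, independently, $\theta$ uniformly in $(0,\pi)$. For $t\ge1$, inequality (12) shows that the density of $z+vt\,e(\theta)$ is at most $\frac1{\pi D^2}\cdot\frac D{vt}$. So the free flight is within $r$ of $x_0(t)$ with probability at most $r^2/(Dvt)$. These bounds sum to at most $1/2$ over the stated range of $t\ge1$. Time $0$ contributes at most $r^2/D^2\le1/4$. Some free flight therefore avoids the shill throughout the range. ∎

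By comparison, a fully informed shill that starts at the origin with speed limit $v+\eta$ can meet such an agent within $\lceil D/\eta\rceil$ steps.

## 6. Concluding Remarks

For the planar synchronization problem of [1], with $v,r>0$, neither feedback nor jumping is needed once the speed is known. Feedback still has two uses. It avoids an exponential wait for the first contact, and it copes with a speed known only up to an interval. Vision of finite range does not provide the second of these.

The constructions need a noiseless model and a thin set of speeds, and we have proved no rate of synchronization. Two further questions remain open. We do not know whether a blind shill can handle arbitrary initial headings under the vector rule (1), since (3) can then fail. We also do not know which thin sets admit an honest plan.
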